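\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar{\delta}}

\title{A Square-Root Accuracy Barrier for the Regularized and Smoothed Fischer-Burmeister Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FBRS method of Liao-McPherson, Huang and Kolmanovsky solves convex quadratic programs (QPs) by a damped Newton iteration whose Jacobian is regularized with strength at most $\db$. Its global convergence theorem assumes that the regularization is small enough at every iterate. This paper determines how small it must be, in exact arithmetic. Over QPs that satisfy the method's standing assumptions and have Hessian at least $\db I$, the worst relative residual at which FBRS can stall is $(1+o(1))\sqrt{2\sigma\db/(1-\sigma)}$ as $\db\to0$, where $\sigma$ is the linesearch constant. An explicit rule, asymptotic to $\kappa$ times the squared relative residual, guarantees termination on these QPs if $\kappa<(1-\sigma)/(2\sigma)$ and can fail if $\kappa$ exceeds this value. Stalls of order $\sqrt{\db}$ also occur from exact warmstarts and, on linear programs, under every monotone linesearch. With its published parameters and tolerance $10^{-6}$, the method fails on a warmstarted predictive controller for an integrator.
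\end{abstract}

\section{Introduction}
A model predictive controller depends on its optimizer at every sampling instant. The optimizer's parameters are fixed before deployment, so a designer needs to know which accuracy they guarantee across all the problems that the controller will generate.

The regularized and smoothed Fischer-Burmeister method (FBRS) \cite{fbrs} was developed for this setting. It rewrites the optimality conditions of a convex quadratic program (QP) with the Fischer-Burmeister (FB) function \cite{fischer} and applies a damped Newton iteration. To limit ill-conditioning, a term of size $\delta$ is added to the Jacobian, while the residual is left unchanged. Global convergence is stated in \cite[Theorem 3]{fbrs} under the hypothesis that $\delta$ is small compared with the inverse of $\|K^{-1}\|$ at every iterate, where $K$ is the iteration matrix. The authors point out that the linesearch may fail otherwise, and propose lowering $\delta$ or taking a gradient step in that event. For practical use they suggest the fixed value $\delta=10^{-8}$, and they name residuals between $10^{-6}$ and $10^{-8}$ as typical targets.

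This paper establishes how far that hypothesis can be relaxed. The answer is governed by the square root of the regularization. When the Hessian dominates the regularization, we find the worst relative residual at which FBRS can stall, including its leading constant. The upper bound does not depend on the dimension or on the constraint matrix, and QPs with one variable and two constraints attain it asymptotically. For the published parameters the bound is about $1.4\times10^{-6}$. The same analysis gives a sharp threshold for rules that tie $\delta$ to the squared relative residual.

The barrier persists under several natural changes. It is met from the exact solution of a neighbouring QP, and we exhibit it in closed loop. On linear programs the regularized direction can point uphill, so that no monotone linesearch helps. The gradient fallback, with steplengths at most one, can need order $\delta^{-3/2}$ steps. Finally, the barrier remains if the FB function is replaced by any monotone complementarity function that is smooth and nondegenerate where a constraint is strictly active.

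The closest earlier work is that of Yamashita and Fukushima \cite{yf}. They modify the Newton system for monotone complementarity problems so that it is always solvable and yields sufficient descent. Jacobian smoothing \cite{kp} also pairs a perturbed matrix with an unperturbed residual, and Jiang \cite{jiang} analyzes the damped FB Newton method. These papers give sufficient conditions for convergence. We know of no earlier necessary condition on the size of the perturbation. FBstab \cite{fbstab}, the successor of FBRS, regularizes the residual and the Jacobian together within a proximal point loop. The polynomial bound in \cite{dai} concerns a path-following smoothing method. Our examples do not apply to these two algorithms.

Among negative results, W\"achter and Biegler \cite{wb} showed that linesearch interior point methods can jam on a small, well-posed nonconvex problem, and our examples are in that spirit. The undamped Newton-min method can cycle \cite{bg}, and a globalized version can need as many iterations as there are variables \cite{dfg}. None of these effects is caused by regularization.

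\textit{Notation}: Norms are Euclidean, vector inequalities hold entrywise, and $\mathbf 1$ is the vector of ones. We write $H\succeq G$ if $H-G$ is positive semidefinite. The subscript $i$ indexes constraints, $k$ counts iterations, and a superscript $+$ marks a value after one step.

\section{Problem formulation}
We study the problem
\begin{equation}\label{eq:QP}
\min_{z\in\reals^n}\ \tfrac12 z^THz+f^Tz\quad\text{s.t.}\quad Az\le b,
\end{equation}
with $H=H^T\succeq0$ and $A\in\reals^{q\times n}$. For a primal-dual point $x=(z,v)$, put
\[
y=b-Az,\qquad g=Hz+f+A^Tv .
\]
The optimality conditions are $g=0$, $y\ge0$, $v\ge0$ and $y^Tv=0$. The three assumptions of \cite{fbrs} are in force throughout.
\begin{assumption}
(A1) Some solution $x^*$ satisfies the strong second order sufficient condition: $H$ is positive definite on the common kernel of the rows $A_i$ with $v_i^*>0$.
\end{assumption}
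\begin{assumption}
(A2) The rows of $A$ that are active at $z^*$ are linearly independent.
\end{assumption}
\begin{assumption}
(A3) The smallest eigenvalue $\nu$ of $H+A^TA$ is positive, that is, $\ker H\cap\ker A=\{0\}$.
\end{assumption}

Most of our examples belong to the scalar family
\begin{equation}\label{eq:family}
\min_{z\in\reals}\ \tfrac12z^2-\lambda z\quad\text{s.t.}\quad z\le0,\quad hz\le-\eta ,
\end{equation}
where $\lambda>0$ and $0<h<1$. Its solution $(z,v_1,v_2)$ is $(0,\lambda,0)$ for $\eta<0$ and $(-\eta/h,\,0,\,\lambda/h+\eta/h^2)$ for $\eta>0$. In both cases (A1)--(A3) and strict complementarity hold. As $\eta$ crosses zero, the multiplier passes from the first constraint to the second.

\section{Some properties of the Fischer-Burmeister function}
The smoothed FB function is $\phi_\eps(a,b)=a+b-\sqrt{a^2+b^2+\eps^2}$. It is concave, its slope in each argument lies in $[0,2]$, and
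\begin{equation}\label{eq:basic}
\phi_\eps(a,b)\le\min(a,b),\qquad |\phi_\eps(a,b)-\phi_0(a,b)|\le\eps .
\end{equation}
At a point $x$ we write
\[
r_i=\sqrt{y_i^2+v_i^2+\eps^2},\quad \phi_i=y_i+v_i-r_i,\quad C_i=1-\frac{y_i}{r_i},\quad D_i=1-\frac{v_i}{r_i}.
\]
The numbers $C_i$ and $D_i$ are the partial derivatives of $\phi_i$, and they are positive when $\eps>0$. Expanding the definitions gives the elementary identities
\begin{equation}\label{eq:ids}
C_i+D_i=1-\frac{\phi_i}{r_i},\qquad 2C_iD_i=\frac{\phi_i^2+\eps^2}{r_i^2},\qquad C_iy_i+D_iv_i=\phi_i+\frac{\eps^2}{r_i}.
\end{equation}

The residual is $F_\eps=(g,\phi)$ and the merit function is $\theta=\frac12\|F_\eps\|^2$. Multiplying $f$, $b$, $x$ and $\eps$ by a common positive factor multiplies $F_\eps$ by that factor. Accuracy is therefore measured by the \emph{relative residual}
\[
\omega=\frac{\|F_\eps\|}{N},\qquad N=\|r\|=\big(\|y\|^2+\|v\|^2+q\eps^2\big)^{1/2}.
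\]

\section{The Algorithm and its Attainable Accuracy}
We consider \cite[Algorithm 1]{fbrs} in exact arithmetic and with no iteration limit. Its parameters are a tolerance $\tau>0$, linesearch constants $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$, and an initial regularization $\db$, which we take in $(0,1]$. The smoothing is $\eps=\tau/(2\sqrt q)$. An iteration at $x$ has three steps.
\begin{enumerate}
\item Stop if $\|F_0(x)\|\le\tau$. Otherwise set $\delta=\min\{\db,\|F_\eps(x)\|\}$.
\item With $c_i=C_i+\delta$, $d_i=D_i+\delta$ and $\Delta y=-A\Delta z$, solve
\begin{equation}\label{eq:newton}
H\Delta z+A^T\Delta v=-g,\qquad c_i\Delta y_i+d_i\Delta v_i=-\phi_i\quad(i=1,\dots,q).
\end{equation}
We abbreviate this system as $K\Delta x=-F_\eps$.
\item Move to $x+t\Delta x$, where $t$ is the first of $1,\beta,\beta^2,\dots$ such that
\begin{equation}\label{eq:test}
\theta(x+t\Delta x)<(1-2t\sigma)\,\theta(x).
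\end{equation}
\end{enumerate}
The published values are $\sigma=10^{-4}$, $\beta=0.7$ and $\db=10^{-8}$.

A run \emph{stalls} if it never stops in Step 1. Either the backtracking does not end at some iterate, or there are infinitely many iterates. In a stalled run \eqref{eq:basic} gives $\|F_\eps(x_k)\|\ge\tau/2$, and so \eqref{eq:test} forces
\begin{equation}\label{eq:sum}
\textstyle\sum_k t_k<\infty .
\end{equation}

The constant that controls stalling is
\[
\kappa^*=\frac{1-\sigma}{2\sigma}.
\]
When $H\succeq\db I$, the worst stall has $\omega=(1+o(1))\sqrt{\db/\kappa^*}$ (Section~\ref{s:conv}, Theorems~\ref{t:upper} and \ref{t:sharp}). Theorem~\ref{t:rule} shows that $\kappa^*$ is also the threshold for rules of the form $\delta\approx\kappa\omega^2$. Theorem~\ref{t:warm} treats warmstarts, and Theorems~\ref{t:lp}--\ref{t:ncp} treat other possible remedies.

\section{The Iteration Matrix and the Quality of Step Directions}
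This section bounds the slope of $\theta$ along the regularized direction. The first equation in \eqref{eq:newton} gives
\begin{equation}\label{eq:mono}
\Delta y^T\Delta v=\Delta z^TH\Delta z+g^T\Delta z .
\end{equation}
For the homogeneous system this becomes $\Delta z^TH\Delta z+\sum_i(c_i/d_i)\Delta y_i^2=0$. By (A3), $K$ is therefore invertible whenever all $c_i,d_i>0$, as was shown in \cite{fbrs}.

For $F_\eps\ne0$, define the \emph{descent ratio} $\rho=-\nabla\theta^T\Delta x/\|F_\eps\|^2$. By \eqref{eq:newton},
\begin{equation}\label{eq:rho}
\rho\,\|F_\eps\|^2=\|F_\eps\|^2+\delta\,\phi^T(\Delta y+\Delta v).
\end{equation}
If $\rho>\sigma$, all small $t>0$ satisfy \eqref{eq:test}. The following estimate makes no reference to $\|K^{-1}\|$.

\begin{lmm}\label{l:key}
Let $\eps,\delta>0$ and $B=2\delta(1+\delta+\omega)N^2$. Then
\[
\rho\,\|F_\eps\|^2\ \ge\ \|g\|^2+\delta\,\Delta y^T\Delta v+\frac{\|\phi\|^4}{\|\phi\|^2+B}.
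\]
\end{lmm}
\begin{proof}
Fix a constraint and drop its index. Put $S=C+D$ and $\alpha=(c+d+1)^2/(4cd)-1$. Substituting $\phi=-(c\Delta y+d\Delta v)$ and comparing coefficients shows that
\[
\alpha\phi^2+\phi(\Delta y+\Delta v)-\Delta y\Delta v
=\frac{\big[c(1+c-d)\Delta y-d(1+d-c)\Delta v\big]^2}{4cd}\ \ge0 .
\]
Hence
\begin{equation}\label{eq:one}
\phi^2+\delta\phi(\Delta y+\Delta v)\ge(1-\delta\alpha)\phi^2+\delta\Delta y\Delta v .
\end{equation}
By \eqref{eq:ids}, $2CD\ge\phi^2/r^2=(S-1)^2$. It follows that
\begin{align*}
0<4cd\,\alpha&=(S+1)^2-4CD+4\delta\le4(S+\delta),\\
4cd\,(1-\delta\alpha)&=4CD+\delta\big(4CD-(S-1)^2\big)\ge2\phi^2/r^2 .
\end{align*}
These bounds give $1-\delta\alpha\ge\phi^2/\big(\phi^2+2\delta(S+\delta)r^2\big)$. Moreover,
\[
\sum_i(S_i+\delta)r_i^2=(1+\delta)N^2-\phi^Tr\le(1+\delta+\omega)N^2 .
\]
Sum \eqref{eq:one} over the constraints and use \eqref{eq:rho}. The claim follows from the Cauchy-Schwarz inequality in the form $\sum_i\phi_i^4/u_i\ge\|\phi\|^4/\sum_iu_i$ for $u_i>0$.
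\end{proof}

\begin{corollary}\label{c:ratio}
Let $\eps>0$, $0<\delta\le1$ and $0<s\le\frac12$, and suppose that $\rho\le s$.
\begin{enumerate}
\item If $H\succeq\delta I$, then $(1-s)\,\omega^2\le2s\,\delta(1+\delta+\omega)$.
\item For any $H\succeq0$, we have $\omega\le(5+42/\sqrt\nu)\sqrt\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Result 1: By \eqref{eq:mono}, $\delta\Delta y^T\Delta v\ge\delta^2\|\Delta z\|^2+\delta g^T\Delta z\ge-\|g\|^2/4$. Also $X^2/(X+B)\ge2sX-s^2(X+B)$ for $X\ge0$, and $2s-s^2\le\frac34$. Lemma~\ref{l:key} now yields
\[
s\|F_\eps\|^2\ge(2s-s^2)\|F_\eps\|^2-s^2B .
\]
This is $(1-s)\|F_\eps\|^2\le sB$, as claimed.

Result 2: We use a scaling that is standard for interior point directions \cite{wright}. Let
\[
E^2=\sum_i\Big(\frac{c_i}{d_i}\Delta y_i^2+\frac{d_i}{c_i}\Delta v_i^2\Big)+2\Delta z^TH\Delta z .
\]
By \eqref{eq:newton}, \eqref{eq:mono} and \eqref{eq:ids}, $E^2+2g^T\Delta z=\sum_i\phi_i^2/(c_id_i)\le2N^2$. Since $c_i,d_i\in[\delta,3]$, we also have $E^2\ge\delta\nu\|\Delta z\|^2/3$. Together these give
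\[
E\le\sqrt2N+2\|F_\eps\|\sqrt{3/(\delta\nu)} .
\]
From $|\phi_i|\le r_i\sqrt{2c_id_i}$ and Cauchy-Schwarz, $|\phi^T(\Delta y+\Delta v)|\le6NE$. Thus \eqref{eq:rho} and $\rho\le\frac12$ imply $\|F_\eps\|^2\le12\delta NE$. Therefore $\omega^2\le17\delta+42\,\omega\sqrt{\delta/\nu}$, which gives the bound.
\end{proof}

When $\phi\le0$, a poor slope excludes long steps as well as short ones.
\begin{lmm}\label{l:convex}
If $\eps>0$ and $\phi\le0$ at $x$, then $\theta(x+t\Delta x)\ge(1-2t\rho)\theta(x)$ for all $t\ge0$.
\end{lmm}
\begin{proof}
Each $\phi_i$ is concave, so $\frac12\|g\|^2+\frac12\|\min(\phi,0)\|^2$ is convex. This function lies below $\theta$ and has the same value and gradient at $x$.
\end{proof}

For the family \eqref{eq:family}, the equation $g=0$ is preserved by every step. At such points, with $p=\Delta y_1=-\Delta z$, system \eqref{eq:newton} reads
\begin{equation}\label{eq:small}
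\Delta v_1=p-h\Delta v_2,\qquad c_1p+d_1\Delta v_1=-\phi_1,\qquad c_2hp+d_2\Delta v_2=-\phi_2 .
\end{equation}

\section{A predictive control example}\label{s:mpc}
Consider the integrator $\xi^+=\xi+hu$ with sampling period $h=10^{-3}$. A controller with horizon one filters a large requested input through an actuator limit and a state limit:
\[
\min_u\ \tfrac12(u-30)^2\quad\text{s.t.}\quad u\le1,\quad \xi+hu\le1 .
\]
This is \eqref{eq:family} with $z=u-1$, $\lambda=29$ and $\eta=\xi+h-1$. Start the plant at some $\xi<1$, initialize FBRS at $(0,29,0)$, and warmstart each sample with the previous output.

While $\eta\le0$, the point $(0,29,0)$ is an exact solution and FBRS returns it unchanged. At the first sample with $\eta>0$ we have $\eta\le10^{-3}$, and the optimal input drops to $1-1000\eta$.

\begin{prp}\label{p:mpc}
Let $\sigma=10^{-4}$, $\beta=0.7$, $\db=10^{-8}$ and $\tau\le10^{-6}$. If $\eta\ge10^{-5}$ at that sample, then FBRS stalls, and all of its iterates satisfy $|u-1|\le3\times10^{-6}$.
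\end{prp}

The proof is in Section~\ref{s:warm}. For an initial state drawn uniformly from $[0,1)$, the condition on $\eta$ holds with probability $0.99$. The input then stays saturated, and the state constraint is violated, however much computing time is allowed.

\section{Convergence and stalling of the algorithm}\label{s:conv}
We first bound the residual at a stall and show that the bound is sharp. We then turn to regularization rules, warmstarts and other remedies.

\subsection{Attainable accuracy}
\begin{thm}\label{t:upper}
A stalled run of FBRS either has a last iterate or converges. At its last iterate or limit, $\omega\le(5+42/\sqrt\nu)\sqrt{\db}$. If $H\succeq\db I$, then at that point
\[
\omega\le\sqrt{\db(1+\db)/\kappa^*}+\db/\kappa^* .
\]
\end{thm}
\begin{proof}
If the backtracking does not end, then $\rho\le\sigma$ at the last iterate.

Suppose instead that the run is infinite. The $\delta_k$ are nonincreasing and at least $\min\{\db,\tau/2\}$. All $c_i,d_i$ thus stay in a compact subset of $(0,\infty)$, so $K^{-1}$ and $\Delta x_k$ are bounded. By \eqref{eq:sum}, $(x_k,\delta_k)$ converges. If $\rho>\sigma$ at the limit, then the smoothness of $\theta$ gives $\hat t>0$ such that \eqref{eq:test} holds for all $t\in(0,\hat t\,]$ and all large $k$. This contradicts $t_k\to0$.

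In both cases Corollary~\ref{c:ratio} applies with $s=\sigma$ and some $\delta\le\db$. Its first result gives $\kappa^*\omega^2\le\db(1+\db+\omega)$, which implies the displayed bound.
\end{proof}

\begin{lmm}\label{l:stall}
Let $\kappa>\kappa^*$. There is $h\in(0,1)$ such that the following holds for all small $\eta>0$. Consider \eqref{eq:family} with $\lambda=h+h^2$ at $x=(0,h^2,1)$, and let $\omega_0$ be the value of $\omega$ there for $\eps=0$. If $\tau$ is small enough, then no pair $t>0$, $\delta\in[\kappa\omega_0^2,1]$ satisfies \eqref{eq:test}.
\end{lmm}
\begin{proof}
Choose $h$, and then $\eta$, so small that
\begin{equation}\label{eq:choice}
\frac{1+h^4+\eta^2}{2\kappa}+2h^2<\frac1{2\kappa^*}=\frac{\sigma}{1-\sigma}.
\end{equation}
First let $\eps=0$. Then $g=\phi_1=D_1=0$, $C_1=1$, $\psi:=-\phi_2\ge\eta$, $D_2\le\eta^2/2$ and $N^2=1+h^4+\eta^2$. So $\delta\ge\kappa\omega_0^2$ implies $D_2/\delta\le N^2/(2\kappa)$. Solving \eqref{eq:small} and using $c_2\le2+\delta$, we find
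\[
p=\frac{\delta h\,\Delta v_2}{1+2\delta}>0,\qquad
\Delta v_2=\frac{\psi}{d_2+\delta h^2c_2/(1+2\delta)}\ge\frac{\psi}{d_2+2\delta h^2}.
\]
By \eqref{eq:rho} and \eqref{eq:choice},
\[
1-\rho=\frac{\delta(hp+\Delta v_2)}{\psi}\ge\frac1{1+D_2/\delta+2h^2}>1-\sigma .
\]
Since $r_1,r_2>0$, the ratio $\rho$ is continuous in $(\eps,\delta)$. Hence $\rho<\sigma$ on the whole compact interval of $\delta$ when $\eps>0$ is small. Finally $\phi\le y\le0$, so Lemma~\ref{l:convex} applies.
\end{proof}

\begin{thm}\label{t:sharp}
Let $W(\db)$ be the supremum of $\omega$ at the last iterate or limit of a stalled run. The supremum is over all QPs with (A1)--(A3) and $H\succeq\db I$, all initial points and all tolerances. Then
\[
\lim_{\db\to0}\frac{W(\db)}{\sqrt{\db}}=\sqrt{\frac{2\sigma}{1-\sigma}} .
\]
The limit is unchanged if only QPs with $n=1$, $q=2$ and $H=1$ are allowed.
\end{thm}
\begin{proof}
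Theorem~\ref{t:upper} gives the upper bound. For the lower bound, fix $\kappa>\kappa^*$. For small $\db$, choose $\eta$ in Lemma~\ref{l:stall} so that $\kappa\omega_0^2=\db$. Then $\|F_\eps\|\ge\eta>\db$, so FBRS uses $\delta=\db$. For small $\tau$ it stalls at $x$, and $\omega\to\sqrt{\db/\kappa}$ as $\tau\to0$. Now let $\kappa$ decrease to $\kappa^*$.
\end{proof}

\subsection{The largest safe regularization}
\begin{thm}\label{t:rule}
Let $\kappa>0$, and replace the choice of $\delta$ in Step 1 by
\begin{equation}\label{eq:rule}
\delta=\min\Big\{\db,\ \omega,\ \frac{\kappa\,\omega^2}{1+2\omega}\Big\}.
\end{equation}
If $\kappa<\kappa^*$, the method terminates on every QP with (A1)--(A3) and $H\succeq\db I$, for every initial point and tolerance. If $\kappa>\kappa^*$, it stalls for some such QP, initial point and tolerance.
\end{thm}
\begin{proof}
The rule satisfies $\delta/\omega^2\to\kappa$ as $\omega\to0$. The second claim therefore follows from Lemma~\ref{l:stall}, applied with a constant strictly between $\kappa^*$ and $\kappa$.

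Let $\kappa<\kappa^*$, and choose $s\in(\sigma,\frac12)$ with $\kappa<(1-s)/(2s)$. Since $\delta(1+\delta+\omega)\le\kappa\omega^2$, Corollary~\ref{c:ratio} gives $\rho>s$ at every iterate. Thus every linesearch ends.

Suppose that the run is infinite. The level sets of $\theta$ can be unbounded, so we bound the iterates with a separate potential. Put $\Phi=\|F_\eps(x_0)\|$. At every iterate, $\|g\|\le\Phi$ and $v_i\ge\phi_i\ge-\Phi$. By (A2) there is $\tilde z$ with $\tilde y=b-A\tilde z>0$. Define
\[
U=1+\tfrac12(z-\tilde z)^TH(z-\tilde z)+\tilde y^T(v+\Phi\mathbf 1).
\]
For $t\le1$, equations \eqref{eq:newton} and \eqref{eq:mono} give
\begin{align*}
U^+-U&=t\big[y^T\Delta v-g^T(z-\tilde z)\big]+\tfrac12t^2\Delta z^TH\Delta z\\
&\le t\big[(y+\Delta y)^T\Delta v+\tfrac12g^TH^{-1}g-g^T(z-\tilde z)\big].
\end{align*}
Fix a constraint and drop its index. By \eqref{eq:newton} and \eqref{eq:ids}, $c(y+\Delta y)+d\Delta v=\delta y-Dv+\eps^2/r$. Hence
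\[
(y+\Delta y)\Delta v\le\frac{(\delta y-Dv+\eps^2/r)^2}{4cd}.
\]
The three terms satisfy $(\delta y)^2/(cd)\le y^2$, $(\eps^2/r)^2/(cd)\le2\eps^2$ and
\[
\frac{(Dv)^2}{cd}\le\frac{(r-v)v^2}{r-y}\le2r(r-v)\le4(y^2+\eps^2+\Phi^2).
\]
The last step uses $r(r-v)\le y^2+\eps^2$ if $v\ge0$, and $r(r-v)\le2r^2$ if $-\Phi\le v<0$.

Since $H$ is positive definite, $\|y\|^2$ and $\|z-\tilde z\|$ are at most constant multiples of $U$. So $U_{k+1}\le(1+\Gamma t_k)U_k$ for some $\Gamma$ independent of $k$. By \eqref{eq:sum}, $U_k$ is bounded, and hence so is $x_k$.

On a bounded set, $C_i$ and $D_i$ are bounded away from zero because $\eps>0$. Consequently $K^{-1}$ is bounded, and $\theta(x_k+t\Delta x_k)\le(1-2ts+\Gamma't^2)\theta(x_k)$ for $t\le1$ and a constant $\Gamma'$. The steplengths are then bounded away from zero, contrary to \eqref{eq:sum}.
\end{proof}

\subsection{Exact warmstarts}\label{s:warm}
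The initial point in Lemma~\ref{l:stall} was chosen by hand. We now show that FBRS runs into the barrier from the exact solution of a neighbouring problem.

\begin{thm}\label{t:warm}
Consider \eqref{eq:family} with $\eta>0$, $h^2\le\sigma/100$, $\lambda\ge2\eta/h$ and $\tau\le\eta/2$. Start from $x_0=(0,\lambda,0)$, and allow any steplengths $t_k\in(0,1]$ that satisfy \eqref{eq:test}.
\begin{enumerate}
\item If $\delta_k=\delta\in(0,1]$ for all $k$ and $\eta\le\lambda\sqrt\delta\,\min\{1,\sigma/(9h)\}$, then every iterate has $|z|\le3h\eta$. The second constraint is always violated by at least $0.98\eta$, so the run stalls. This applies to FBRS with $\delta=\db$ if also $\eta\ge2\db$.
\item For arbitrary $\delta_k\in[0,1]$, the same bounds hold for all $k\le\log(\lambda/(4\eta))\big/\big(2\log(2/\sigma)\big)$.
\end{enumerate}
\end{thm}

For fixed $\lambda$ and $h$, Result 1 covers violations up to order $\sqrt{\db}$. Result 2 shows that, even if $\delta$ is lowered freely, the number of iterations needed to halve the violation is unbounded as the perturbation $\eta$ tends to zero.

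The proof shows that the acceptance test limits the growth of $v_2$, so that $v_1$ cannot reach zero. Dividing $x$, $\lambda$, $\eta$ and $\eps$ by $\eta$ changes neither $K$ nor \eqref{eq:test}. We may therefore assume $\eta=1$, $\eps^2\le1/32$ and $\lambda\ge2/h$. Note that $h^2<1/200$. Write
\[
m=v_2,\quad w=-y_2=1-hy_1,\quad a^2=w^2+\eps^2,\quad e=r_2-m=\frac{a^2}{r_2+m},\quad \psi=-\phi_2=w+e .
\]
Then $D_2=e/r_2$, and $g=0$ means $v_1=\lambda+y_1-hm$.

Call a point \emph{pinned} if $g=0$, $|y_1|\le3h$, $m\ge0$ and $v_1\ge\lambda/2$. The point $x_0$ is pinned. At a pinned point $y_1^2+\eps^2<1/12$, so $\chi:=y_1-\phi_1=r_1-v_1$ satisfies $0\le\chi\le1/(24v_1)\le h/24$. It follows that
\begin{equation}\label{eq:pinned}
\begin{gathered}
0.97\le a^2\le1.062,\qquad 0.985\le\psi\le2.05,\qquad|\phi_1|\le3.05h\le3.1h\psi,\\
|C_1-1|\le0.015,\qquad D_1\le1/(6\lambda^2)<0.001 .
\end{gathered}
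\end{equation}

\begin{lmm}\label{l:step}
Let $x$ be pinned, $\delta\in[0,1]$, $d_2\ge\lambda^{-2}$ and $t\in(0,1]$.
\begin{enumerate}
\item We have $|y_1^+|\le3h$ and $|d_2\Delta m-\psi|\le14h^2\psi\le0.07\psi$. In particular, $m^+>m$.
\item If $v_1^+\ge\lambda/2$ or $\phi_1\le0$, then
\begin{equation}\label{eq:star}
\phi_1^2-(\phi_1^+)^2\le30\,th^2\psi^2 .
\end{equation}
\item If \eqref{eq:test} and \eqref{eq:star} hold, then
\begin{equation}\label{eq:jump}
\sigma d_2\le1.5D_2\qquad\text{and}\qquad m^+-m\le J(x):=\frac{1.5\,e}{\sigma d_2}.
\end{equation}
\end{enumerate}
\end{lmm}
\begin{proof}
Result 1: By \eqref{eq:pinned}, $D_1\le d_2/6$, so $d_1\le7d_2/6$. Elimination in \eqref{eq:small} gives
\[
Lp=h\psi\,d_1/d_2-\phi_1,\qquad L=c_1+d_1+h^2c_2d_1/d_2\ge0.985 .
\]
Hence $|p|\le4.4h\psi$ and $|d_2\Delta m-\psi|=c_2h|p|\le14h^2\psi$. Next,
\[
y_1+p=(1-1/L)\,y_1+Y/L,\qquad Y=\chi+h\psi\,d_1/d_2\in[0,2.5h].
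\]
If $L\ge1$, this is a convex combination of two points of $[-3h,3h]$. If $L<1$, its modulus is at most $0.05h+2.54h$. Thus $|y_1+tp|\le3h$.

Result 2: The bounds on $C_1$ and $D_1$ in \eqref{eq:pinned} hold at every pinned point of the segment from $x$ to $x^+$. At such a point, the derivative of $\phi_1$ along $\Delta x$ has modulus at most
\[
1.016|p|+hd_2\Delta m/6\le4.7h\psi .
\]
If $v_1^+\ge\lambda/2$, the whole segment is pinned, so $|\phi_1^+-\phi_1|\le4.7th\psi$. If $\phi_1\le0$, we need only $\phi_1^+-\phi_1\le4.7th\psi$, which holds by concavity. In both cases
\[
\phi_1^2-(\phi_1^+)^2\le2\phi_1(\phi_1-\phi_1^+)\le30th^2\psi^2 .
\]

Result 3: By \eqref{eq:test} and \eqref{eq:star}, $2t\sigma\psi^2\le2\psi(\psi-\psi^+)+30th^2\psi^2$. For fixed $w$, the quantity $e$ is positive and convex in $m$, with slope $-D_2$. Changing $m$ to $m^+$ therefore lowers $\psi$ by at most $\min\{e,D_2(m^+-m)\}$. Then changing $w$ lowers it by at most $2th|p|\le8.8th^2\psi$. Hence
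\[
\min\{e,\,D_2(m^+-m)\}\ge(\sigma-24h^2)\,t\psi\ge\frac{0.76\,\sigma}{1.07}\,d_2(m^+-m),
\]
and \eqref{eq:jump} follows.
\end{proof}

It remains to exclude a long step that lands near $v_1=0$ and passes the test by removing a positive residual $\phi_1$.

\begin{lmm}\label{l:trap}
Suppose that all steps use the same $\delta\in[\lambda^{-2},1]$ and that $x_0,\dots,x_k$ are pinned. Let $M$ satisfy
\[
\max\big\{3,\ m_k,\ 0.9/\sqrt{\sigma\delta}+J(x_k)\big\}\le M\le\lambda/(6h).
\]
Then any accepted step from $x_k$ leads to a pinned point with $m^+\le M$.
\end{lmm}
\begin{proof}
Put $Q=\delta(hm+6h-2y_1)$, which is nonnegative at pinned points. Concavity and \eqref{eq:small} give, for each step,
\[
\phi_1^+\le(1-t)\phi_1-t\delta(p+\Delta v_1)=(1-t)\phi_1+Q^+-Q .
\]
Since $\phi_1\le0$ at $x_0$, induction gives $\phi_1\le Q\le\delta h(m+12)\le5\delta hM$ at $x_k$.

Suppose that an accepted step has $v_1^+<\lambda/2$. Then $m^+>\lambda/(2h)-3\ge2M$. So $m^+-m>M$, and $t\psi\ge\delta M/1.07$ by Lemma~\ref{l:step}. If $\phi_1>0$, then
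\[
\phi_1^2\le3h\cdot5\delta hM\le30th^2\psi^2 .
\]
Thus \eqref{eq:star} holds whatever the sign of $\phi_1$. Now \eqref{eq:jump} gives $m^+-m\le M$, a contradiction.

Hence $x^+$ is pinned and \eqref{eq:jump} holds. Its first inequality and $2m^2D_2\le a^2$ give $m\le0.9/\sqrt{\sigma\delta}$. Its second inequality then gives $m^+\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:warm}]
Result 1: Since $d_2\ge2\sqrt{\delta e/r_2}$ and $er_2\le a^2$, every pinned point has $J\le0.78/(\sigma\sqrt\delta)$. Also $0.9/\sqrt{\sigma\delta}\le0.64/(\sigma\sqrt\delta)$. Take $M=1.5/(\sigma\sqrt\delta)\ge3$. The hypothesis on $\eta$ says that $\delta\ge\lambda^{-2}$ and $M\le\lambda/(6h)$. By Lemma~\ref{l:trap} and induction, all iterates are pinned. In the original units, $\|F_0\|$ and $\|F_\eps\|$ stay above $0.98\eta$. So the method does not stop, and FBRS keeps $\delta=\db$ if $\eta\ge2\db$.

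Result 2: Put $\ell=m+2\ge r_2$, and let $x$ be pinned with $\ell^2\le\lambda$. Then $D_2\ge0.48/\ell^2\ge\lambda^{-2}$, and Lemma~\ref{l:step} gives $\Delta m\le4.6\ell^2$. Therefore
\[
v_1^+\ge\lambda-h(m^++3)\ge\lambda-5.4h\ell^2\ge\lambda/2 .
\]
So $x^+$ is pinned, and \eqref{eq:jump} yields $\ell^+\le\ell+1.5r_2/\sigma\le2\ell/\sigma$. As $\ell_0=2$, the iterates remain pinned while $4(2/\sigma)^{2k}\le\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mpc}]
After scaling, $\lambda\ge29000$ and $\eps^2\le1/800$. At pinned points $|w-1|\le3\times10^{-6}$, and FBRS uses $\delta=10^{-8}\ge\lambda^{-2}$. We follow the first four steps.

For $m\le420$ we have $\delta/D_2\le0.0036$. Also
\[
m+\psi/D_2=(r_2+m)(1+wr_2/a^2).
\]
This is within $0.13\%$ of $T(m)=(\sqrt{1+m^2}+m)(\sqrt{1+m^2}+1)$. By Result 1 of Lemma~\ref{l:step}, a full step gives $0.995\,T(m)\le m^+\le1.002\,T(m)$. Since $T$ is increasing and $m_0=0$, four full steps give
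\[
m_1\in[1.99,2.01],\quad m_2\in[13.5,13.9],\quad m_3\in[390,420],\quad m_4\in[3\times10^5,\,3.6\times10^5].
\]
These points are pinned, because $hm\le360$. The corresponding values of $e$ satisfy
\[
e_0>0.99,\quad e_1\in[0.23,0.24],\quad e_2\in[0.035,0.038],\quad e_3\in[0.0011,0.0013],\quad e_4<1.7\times10^{-6}.
\]
Each step thus lowers $\psi$ by more than $10^{-3}$. By \eqref{eq:pinned},
\[
\|F_\eps^+\|^2\le\psi^2-10^{-3}\psi+10^{-5}<(1-2\sigma)\psi^2 ,
\]
so all four full steps are accepted.

At later pinned iterates $m\ge3\times10^5$, so $J\le2.6\times10^6$. Since $0.9/\sqrt{\sigma\delta}=9\times10^5$, Lemma~\ref{l:trap} applies inductively with $M=4\times10^6\le\lambda/(6h)$. Every iterate is therefore pinned. In the original units, $|u-1|\le3h\eta\le3\times10^{-6}$ and $\|F_0\|\ge0.98\eta>\tau$.
\end{proof}

\subsection{Other remedies}
If $H\succeq\delta I$, Lemma~\ref{l:key} and the bound $\delta\Delta y^T\Delta v\ge-\|g\|^2/4$ show that $\rho>0$. The stalls above are thus failures of sufficient descent, and a weaker test would admit a step. Under (A1)--(A3) alone, weakening the test is not enough.

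\begin{thm}\label{t:lp}
For all small $\db$ there are a linear program with $n=1$ and $q=2$ satisfying (A1)--(A3), a tolerance, and a point $x$ that fails the stopping test, with the following properties. The relative residual is $\omega=(1+o(1))\sqrt{\db/8}$, and the FBRS direction satisfies $\theta(x+t\Delta x)>\theta(x)$ for all $t>0$.
\end{thm}
\begin{proof}
Put $\eta=\sqrt{\db}/3$. Minimize $-\frac32\eta z$ subject to $-z\le0$ and $z/3\le2/3$. The solution $z=2$ has one active constraint with a positive multiplier, so (A1)--(A3) hold.

Take $x=(1,-\eta,0)$, and first let $\eps=0$. Then $g=-\eta/2$, $\phi_2=C_2=0$, $D_2=1$ and $\delta=\db$. Up to factors $1+O(\eta)$, we have $\phi_1=-\eta$, $C_1=\delta/18$, $D_1=1$ and $N^2=10/9$. This gives the stated $\omega$.

In the unknowns $(\zeta,u_1,u_2)=(\delta\Delta z,\Delta v_1,\Delta v_2)/\eta$, system \eqref{eq:newton} tends as $\eta\to0$ to the nonsingular system
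\[
-u_1+\tfrac13u_2=\tfrac12,\qquad \tfrac{19}{18}\zeta+u_1=1,\qquad-\tfrac13\zeta+u_2=0 .
\]
So $\zeta\to9/7$, and \eqref{eq:rho} gives $\rho\to1-\frac{9/7}{5/4}=-\frac1{35}$. For each small $\db$, continuity keeps $\rho<0$ when $\tau$ is small. Since $\phi\le v\le0$, Lemma~\ref{l:convex} finishes the proof.
\end{proof}

Next we examine the gradient fallback on the fixed problem
\begin{equation}\label{eq:box}
\min\ \tfrac12z^2\quad\text{s.t.}\quad z\le1,\quad-z\le1 .
\end{equation}

\begin{thm}\label{t:grad}
Let $\zeta=(1-\sqrt\beta)/4$, $\db\le\beta\sigma\zeta^2$ and $\tau\le1$. There is an initial point at which FBRS stalls on \eqref{eq:box}. If every failed linesearch is replaced by a step $-t\nabla\theta$ with $t\in(0,1]$, then the run from that point takes at least $(\sigma\db)^{-3/2}$ iterations.
\end{thm}
The published parameters satisfy the hypothesis, and the bound is then $10^{18}$.
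\begin{proof}
At $x=(0,m,m)$ with $m>1$ we have $g=0$. The two constraints share the values $\phi\in[1-1/m,1]$ and $D\le1/m^2$. By symmetry,
\[
\Delta z=0,\qquad \Delta m=-\frac{\phi}{D+\delta},\qquad\nabla\theta=(0,D\phi,D\phi).
\]
Let $j$ be the largest integer for which $R=\beta^{j+1/2}/\db$ is at least $1/(\zeta\sqrt{\sigma\db})$. The hypothesis gives $j\ge0$ and $R\ge2/\zeta^2$. Start at $m=R$.

For $m\in[(1-\zeta)R,R]$ we have $1/m\le\zeta/6$ and $D/\db\le2\zeta/9$. So the stopping test fails, $\delta=\db$, and $1-\zeta\le\db|\Delta m|\le1$. Consider the trial step $t=\beta^l$.
\begin{itemize}
\item If $l>j$, then $m^+\ge(1-\zeta-\sqrt\beta)R=3\zeta R$. Hence $\phi-\phi^+\le t\phi/(9\zeta^2R^2\db)\le t\sigma\phi$, and \eqref{eq:test} fails.
\item If $l\le j$, then $m^+\le R-(1-\zeta)R/(1-4\zeta)\le-3\zeta R<-1$. Hence $\phi^+<-1$, and \eqref{eq:test} fails.
\end{itemize}
Only gradient steps are taken in this interval, and each lowers $m$ by at most $2/R^2$. Leaving the interval takes at least $\zeta R^3/2\ge(\sigma\db)^{-3/2}$ steps.
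\end{proof}

\begin{rmk}
The same points restrict every other way of regularizing the matrix. They satisfy $\|\nabla\theta\|=D\|F_\eps\|$, and by \eqref{eq:ids}, $D=(\frac12+o(1))\omega^2$ as $m\to\infty$ and $\eps\to0$. For any invertible $\hat K$, the direction $-\hat K^{-1}F_\eps$ has descent ratio at most $D\|\hat K^{-1}\|$. A ratio above $\sigma$ therefore requires $\|\hat K^{-1}\|\ge(2\sigma-o(1))/\omega^2$.
\end{rmk}

Finally we change the complementarity function. Let $\varphi:\reals^2\to\reals$ be continuous and nondecreasing in each argument, and let it vanish exactly when $a\ge0$, $b\ge0$ and $ab=0$. Assume that $\nabla\varphi$ exists and is locally Lipschitz near the ray $\{0\}\times(0,\infty)$, and that $\partial_a\varphi>0$ on this ray. The minimum function and the functions $a+b-(|a|^s+|b|^s)^{1/s}$ with $s\ge2$ all qualify.

\begin{thm}\label{t:ncp}
Use such a function $\varphi$ and its partial derivatives in place of $\phi_\eps$, $C_i$ and $D_i$. There is $\gamma>0$ with the following property. For all small $\delta$, some problem \eqref{eq:family} with $h=\sqrt\sigma/2$, $\lambda\in[2h,3h]$ and $\eta=\gamma\sqrt\delta$ has a point $(0,h,m)$, with $m\in[1,2]$, at which no $t\in(0,1]$ satisfies \eqref{eq:test}.
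\end{thm}
\begin{proof}
For $0<b<b'$, the function $a\mapsto\varphi(a,b')-\varphi(a,b)$ is nonnegative and vanishes at $a=0$. So $\partial_a\varphi(0,b)$ is a constant $\mu>0$. Hence there is $L>0$ with $|\varphi(-\eta,b)+\mu\eta|\le L\eta^2/2$ for $b\in[1,5]$ and small $\eta$.

Put $\eta^2=\sigma\delta/(2L)$, and let $m$ maximize $\varphi(-\eta,b)-L\eta^2b$ over $b\in[1,5]$. Comparison with $b=1$ gives $m\le2$. Maximality also gives
\[
\varphi(-\eta,b)\le-\psi+L\eta^2(b-m)\quad\text{for }b\in[m,5],\qquad\text{where }\psi=-\varphi(-\eta,m)>0 .
\]
Take $\lambda=h(1+m)$, so that $g=\phi_1=D_1=0$ and $C_1=\mu$. By \eqref{eq:small}, $p=\delta h\Delta m/(\mu+2\delta)$ and $0<\Delta m\le\psi/\delta$. Thus $0<p\le h\psi/\mu$.

If $m^+\le5$, we use $\partial_a\varphi\le2\mu$ near the ray to obtain
\[
\phi_2^+\le-\psi+tL\eta^2\psi/\delta+2th^2\psi=-(1-t\sigma)\psi ,
\]
so \eqref{eq:test} fails. If $m^+>5$, then $v_1^+\le p-2h\le-h$ for small $\delta$, and so $\phi_1^+\le\varphi(p,-h)$. As $\delta\to0$ this bound tends to $\varphi(0,-h)<0$, while $\psi\to0$. So \eqref{eq:test} fails again.
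\end{proof}

\section{Conclusion}
The smallness hypothesis in the global convergence theorem for FBRS cannot be removed. In the worst case, regularizing only the Jacobian limits the relative accuracy to the order of $\sqrt{\db}$, and stalls of this order arise from exact warmstarts. For QPs with (A1)--(A3) and $H\succeq\db I$, we found the sharp constant and the sharp threshold for the rule \eqref{eq:rule}. The borderline case $\kappa=\kappa^*$ and the best constant for singular Hessians remain open. Nonmonotone linesearches, and implementations that accept a step after a fixed number of backtracks, would need a separate analysis.

\end{document}
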